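# Tight Outlier Bounds for Stochastic Hierarchical k-Center Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic hierarchical $k$-center clustering, a set of outliers and a hierarchy are fixed for an $n$-point metric space before $h$ random points are drawn from it. For every $k\le K$, level $k$ must compete with the expected optimal $k$-center cost of the sample. Lattanzi, Leonardi, Mirrokni and Razenshteyn gave a 48-approximation that discards an $O(K^2\ln n/h)$ fraction of the space.

We determine how far this fraction can be reduced. For every fixed ratio above 8, the worst-case fraction is $(K\pm O(\sqrt K))/h$. For ratios above 16, a randomized polynomial-time algorithm attains it. The threshold is sharp: for fixed $x<1$, discarding only $xK/h$ can force a ratio exponential in $K$.

We also show that the extra factors in the earlier bound are necessary for ratios close to 1. If the levels share their outliers but need not be nested, the worst-case fraction for ratio $1+\varepsilon<2$ is $\Theta(\min\{K,1/\varepsilon\}\,K\ln n/h)$. The upper bound assumes $\varepsilon\ge 1/n$. The lower bound holds once $h$ exceeds a polynomial in $K/(1-\varepsilon)$, on spaces with $h\le n\le h^3$.

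## 1. INTRODUCTION

A clustering often has to be chosen before the data arrive, when only their distribution is known. The number of clusters may be unknown too, and then it is natural to prepare a hierarchy. For the $k$-center objective this is difficult. A clustering computed afterwards can spend centers on the rare, distant points that actually appeared, while one computed in advance cannot tell which they will be.

Lattanzi, Leonardi, Mirrokni and Razenshteyn [14] addressed this with *universal outliers*: one set $S$ is excluded from all levels. In their stochastic model the input consists of $h$ independent uniform points of an $n$-point metric space. We call $h|S|/n$, the expected number of discarded input points, the *loss* of a solution. Theorem 13 of [14] gives a 48-approximation for all $k\le K$ with loss $2K(K-1)\ln n$.

This bound is a product of three factors. One factor $K$ is the number of centers, the factor $\ln n$ comes from counting their possible positions, and the other factor $K$ comes from a union over the levels. We ask which of the three are necessary, and find that the answer depends on the approximation ratio.

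**Our Contributions.** Call a solution *flat* if its levels share one set of outliers but have unrelated centers, which may lie anywhere in the space. Lower bounds for flat solutions apply to hierarchies as well. Assuming $K<\min\{h,n\}$ throughout, we prove two lower bounds.

1. For every $n\ge Kh$, there is a space on which ratio $\alpha$ requires loss at least $K-\sqrt{2K\ln(2\alpha)}-3$ (Theorem 1).

2. If $h$ exceeds a polynomial in $K/(1-\varepsilon)$, there is a space with $h\le n\le h^3$ on which ratio $1+\varepsilon<2$ requires loss $\Omega(\min\{K,1/\varepsilon\}K\ln n)$ (Theorem 2).

Both are matched by upper bounds.

3. Every space has an $(8+\varepsilon)$-approximate hierarchy with loss $K+O_\varepsilon(\sqrt K)$. Ratio $16+\varepsilon$ with such a loss is achievable in randomized polynomial time (Theorem 7).

4. For $1/n\le\varepsilon<1$, every space has a $(1+\varepsilon)$-approximate flat solution with loss $O(\min\{K,1/\varepsilon\}K\ln n)$ (Theorem 5).

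Two further results describe the transitions.

5. Flat solutions achieve ratio $2+\varepsilon$ with loss $O_\varepsilon(K)$. Thus 2 is the threshold for the factor $\ln n$ (Theorem 13).

6. For fixed $x\in(0,1)$, large $K$ and $h\ge K^2$, the best worst-case ratio of a hierarchy with loss at most $xK$ is $\exp((x-1-\ln x)K\pm O_x(\ln K))$ (Theorem 14).

In short, clustering before seeing the sample costs asymptotically one discarded input point per center. At any fixed ratio above 8, asking for all $K$ levels in nested form changes only the lower-order term.

## 2. RELATED WORK

The closest work is [14], and we know of no later improvement of its stochastic bound. Its counting argument follows Grandoni et al. [10], and we refine that argument in Section 4.2. The main theorem of [14] says that $O(z^2)$ universal outliers suffice to compete with $z$ outliers chosen separately for each $k$. Lemma 11 is a variant of this theorem, which we apply to a sample with $z$ logarithmic in $K$.

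Charikar et al. [6] introduced $k$-center with outliers, and Chakrabarty, Goyal and Krishnaswamy [5] gave a polynomial-time 2-approximation. Our factor 8 and the construction in Lemma 12 come from Dasgupta and Long [7]. Even without sampling, nested partitions lose a factor 4 in the worst case [3], and nested centers a factor 2 [13]. This is why we study small ratios through flat solutions.

Other models of uncertain input use different benchmarks. Huang and Li [12] compete with the best fixed centers, and Ganesh, Maggs and Panigrahi [9] study regret over adversarial inputs.

The mass lying far from a sample was studied by Berend and Kontorovich [4] and by Maurer [15]. Our estimate of it uses the random-order proof of the Caro–Wei bound (see [2]). Lemma 8 is a Poisson form of Talagrand's one-sided inequality for two biases [16]; we include a short proof. Lemma 15 uses the familiar idea of repeatedly choosing a random far point, as in [8].

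## 3. PRELIMINARIES

Let $(X,d)$ be a metric space with $n$ points and uniform distribution $\mu$. Let $Y$ consist of $h$ independent draws from $\mu$, and assume $1\le K<\min\{h,n\}$. Balls $B(u,t)$ are closed. The distance to the empty set is infinite, and a maximum over the empty set is zero.

For a multiset $P$, let $\mathrm{OPT}_k(P)$ be the least radius with which $k$ balls centered in $X$ cover $P$. This value cannot increase when elements of $P$ are deleted. Put $r_k=\mathbb E\,\mathrm{OPT}_k(Y)$, so that $r_1\ge\dots\ge r_K>0$. Let $\bar r_k\ge r_k$ be the corresponding expectation when centers must belong to $Y$. We prove upper bounds against $r_k$ and lower bounds against $\bar r_k$, so all results hold under either convention.

A *flat solution* consists of $S\subseteq X$ and sets $C_1,\dots,C_K\subseteq X$ with $|C_k|\le k$. Its loss is $h\mu(S)$, and
$$\mathrm{cost}_k=\mathbb E\max_{y\in Y\setminus S}d(y,C_k).$$

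A *hierarchical solution*, as in [14], consists of $S$, an ordering of $X\setminus S$, and an earlier parent for each point but the first. At level $k$, each point follows parents until it is among the first $k$ points, and $\mathrm{cost}_k$ uses the distance to the point reached. The prefixes of the ordering form a flat solution of no greater cost.

A solution is *$\alpha$-approximate* if $\mathrm{cost}_k\le\alpha r_k$ for all $k\le K$. Our upper bounds in fact place every point of $X\setminus S$ within $\alpha r_k$ of its center.

The upper bounds use a parameter $\eta\in(0,1]$. Let $\rho_k$ be $(1+\eta)r_k$ rounded up to an integer power of $1+\eta$, so that $\rho_k\le(1+\eta)^2r_k$. Define
$$\mathcal A_k=\{P:\mathrm{OPT}_k(P)\le\rho_k\},\qquad \beta=\eta/4,\qquad\gamma=\ln(1/\beta).$$
Markov's inequality gives $\Pr[Y\in\mathcal A_k]\ge\eta/(1+\eta)\ge2\beta$.

Let $\Pi_s$ be the random multiset in which the points of $X$ have independent Poisson multiplicities of mean $sh/n$. Equivalently, it consists of a Poisson number of independent draws, with mean $sh$. Since $h$ is a median of $|\Pi_1|$ and $\mathcal A_k$ is closed under deletion,
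$$\Pr[\Pi_1\in\mathcal A_k]\ge\beta.\tag{1}$$

Finally, put $I(x)=x-1-\ln x$. For $0<x\le1$ we have $I(x)\ge(1-x)^2/2$.

## 4. OUTLIERS AND STOCHASTIC K-CENTER

We begin with the two lower bounds and then show that the second is tight.

### 4.1 Lower bounds

#### 4.1.1 One outlier per center

**Theorem 1.** *Let $n\ge Kh$ and $0\le\ell\le K-3$, and put $x=(\ell+3)/K$. There is an $n$-point metric space in which every flat solution of loss at most $\ell$ has*
$$\mathrm{cost}_K>\tfrac12e^{KI(x)}\,\bar r_K.$$
*In particular, ratio $\alpha\ge1$ requires loss at least $K-\sqrt{2K\ln(2\alpha)}-3$ in the worst case.*

*Proof.* Choose a set $D$ of $\lfloor(\ell+3)n/h\rfloor$ points. Distinct points outside $D$ are at distance $\tau=e^{-KI(x)}/4$. All other distinct pairs are at distance 1.

If fewer than $K$ samples fall in $D$, then $K$ sample points cover $Y$ with radius $\tau$. The number of samples in $D$ is binomial with mean at most $xK$, so the Chernoff bound gives
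$$\bar r_K\le\tau+e^{-KI(x)}=\tfrac54e^{-KI(x)}.$$

Since $n/h\ge K$, we have $|D|\ge\ell n/h+K+n/h$. Hence at least $n/h$ points of $D$ belong to neither $S$ nor $C_K$. The sample contains one of them with probability at least $1-1/e$, so $\mathrm{cost}_K\ge1-1/e>5/8$. This proves the first claim. The second follows from $I(x)\ge(1-x)^2/2$. ∎

#### 4.1.2 Ratios below two

For small ratios, many levels can each force about $K\ln n$ loss, on almost disjoint parts of the space.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $\varepsilon\in(0,1)$, $K\ge1$ and $h\ge(2K/(1-\varepsilon))^c$, there is a metric space with $h\le n\le h^3$ points in which every flat solution satisfying $\mathrm{cost}_k\le(1+\varepsilon)\bar r_k$ for all $k\le K$ has loss at least*
$$\frac1{768}\min\{K,1/\varepsilon\}\,K\ln n.$$

The construction uses an affine plane, with one direction for each of several levels. A useful center covers a group of parallel lines, except for the line on which it lies. After seeing the sample, one can pick centers whose own lines contain no other sample. A solution fixed in advance has to discard most of the lines through its centers.

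**Parameters.** Let $J=\min\{K,\max\{1,\lfloor1/(2\varepsilon)\rfloor\}\}$ and $\theta=(1-\varepsilon)/(8K)$. Then $J\ge\frac14\min\{K,1/\varepsilon\}$ and
$$1+\varepsilon\le(1-\theta)2^{1/J}.\tag{2}$$
This is immediate for $J=1$. For $J\ge2$ we have $\varepsilon\le1/(2J)$, so $2^{1/J}-1-\varepsilon\ge(\ln2-\frac12)/J\ge2^{1/J}/(8J)$.

Choose a prime $p$ between $4h/\ln h$ and $8h/\ln h$. If $c$ is large enough, then
$$p\ge8K^4,\qquad h\le2Jp^2\le h^3,\qquad \frac{4K^3}{\sqrt h}+\frac{4K}p\le\frac\theta4,\qquad h^{-1/64}\le\frac\theta4.\tag{3}$$
Put $k_j=K-J+j$ for $1\le j\le J$, and $\lambda_j=2^{1-j/J}$ for $0\le j\le J$.

**The space.** Let $X=\{1,\dots,2J\}\times\mathbb F_p^2$. The point $(t,a,b)$ has *type* $t$. Points of type greater than $J$ are *clients*.

For $j\le J$, a *$j$-line* is the set of points, of all types, with a given value of $a+jb$. Divide the $p$ different $j$-lines into $k_j$ groups whose sizes differ by at most one. The union of a group is a *$j$-cell*. A point of type $j\le J$ *serves* all points of its $j$-cell that are not on its $j$-line. Clients serve no points.

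For $u\ne v$, let $d(u,v)$ be the smallest $\lambda_j$ such that one of the two points has type $j$ and serves the other. If neither serves the other, let $d(u,v)=2$. All nonzero distances lie in $[1,2]$, so $d$ is a metric.

We first bound the optimum of the sample.

**Lemma 3.** *For $1\le j\le J$, we have $\bar r_{k_j}\le(1+\theta/4)\lambda_j$.*

*Proof.* Call a $j$-line *good* if it receives exactly one sample and that sample has type $j$. This has probability
$$q=\frac h{2Jp}(1-1/p)^{h-1}\ge\frac{\sqrt h}{2Jp},$$
because $(1-1/p)^{h-1}\ge e^{-2h/p}\ge h^{-1/2}$. Two distinct $j$-lines are both good with probability
$$\frac{h(h-1)}{(2Jp)^2}(1-2/p)^{h-2}\le\frac{q^2}{(1-1/p)^2}\le(1+4/p)q^2.$$

Let $N$ count the good lines in a given $j$-cell. The cell has at least $p/(2K)$ lines, so $\mathbb EN\ge\sqrt h/(4K^2)$. Also $\operatorname{Var}N\le\mathbb EN+4(\mathbb EN)^2/p$. Chebyshev's inequality gives $\Pr[N=0]\le4K^2/\sqrt h+4/p$.

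By (3), every $j$-cell has a good line with probability at least $1-\theta/4$. In that event, choose the sample on one good line of each cell. These $k_j$ points serve all other samples, giving radius at most $\lambda_j$. Otherwise the radius is at most $2\le2\lambda_j$. ∎

Now fix a solution as in the theorem. Let $\nu$ be the uniform distribution on clients, so that $\mu=\nu/2$ on sets of clients. Let $F_j$ be the set of clients at distance at least $\lambda_{j-1}$ from $C_{k_j}$.

**Lemma 4.** *For each $j$, either $\nu(F_j)\ge1/(2K^2)$, or $F_j$ contains all clients on some $k_j$ distinct $j$-lines.*

*Proof.* A client outside $F_j$ is either a center or is served by a center of some type $i$ with $j\le i\le J$. Such a center serves only within one $i$-cell, whose $\nu$-measure is at most $1/k_i+1/p$.

Suppose that every $j$-cell contains a center of type $j$. These are then all the centers, and the clients on their $k_j$ lines belong to $F_j$.

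Otherwise there are two cases. If some center has a type $i$ with $j<i\le J$, then $k_j+1\le K$, and the cells in question have total measure at most
$$\frac{k_j-1}{k_j}+\frac1{k_j+1}+\frac Kp\le1-\frac1{K^2}+\frac Kp.$$
If there is no such center, the cells in question are at most $k_j-1$ distinct $j$-cells, and the same bound holds. The centers themselves have $\nu$-measure at most $K/p$. By (3), $\nu(F_j)\ge1/K^2-2K/p\ge1/(2K^2)$. ∎

*Proof of Theorem 2.* We claim that, for every $j$,
$$\mu(F_j\setminus S)<\frac{k_j}{8p}.\tag{4}$$
Otherwise $Y$ meets $F_j\setminus S$ with probability at least $1-e^{-h/(8p)}\ge1-h^{-1/64}\ge1-\theta/4$. Then (2) and Lemma 3 give the contradiction
$$\mathrm{cost}_{k_j}\ge(1-\theta/4)2^{1/J}\lambda_j>(1-\theta)(1+\theta/4)2^{1/J}\lambda_j\ge(1+\varepsilon)\bar r_{k_j}.$$

If the first alternative of Lemma 4 holds for some $j$, then (3) and (4) give
$$\mu(S)\ge\frac1{4K^2}-\frac K{8p}\ge\frac1{8K^2}\ge\frac{JK}{8p}.$$

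Otherwise each $F_j$ contains the set $L_j$ of clients on $k_j$ distinct $j$-lines. For $i\ne j$, the values $a+ib$ and $a+jb$ are independent and uniform under $\nu$. The sets $L_j$ are therefore pairwise independent. Put $\Sigma=\sum_jk_j/p$, and note that $JK/(2p)\le\Sigma\le1/2$. Bonferroni's inequality gives
$$\nu\Big(\bigcup_jL_j\Big)\ge\Sigma-\Sigma^2/2\ge3\Sigma/4.$$
Together with (4), this yields $\mu(S)\ge3\Sigma/8-\Sigma/8\ge JK/(8p)$.

In both cases the loss is at least $JK\ln h/64\ge JK\ln n/192$. The lower bound on $J$ completes the proof. ∎

### 4.2 Upper bound

**Theorem 5.** *For $1/n\le\varepsilon<1$, every $n$-point metric space has a $(1+\varepsilon)$-approximate flat solution with loss $O(\min\{K,1/\varepsilon\}K\ln n)$.*

We count solutions for all levels together. The saving comes from the fact that optimal covers at successive radii can share most of their centers. Let $t_1<\dots<t_m$ be the distinct values among $\rho_1,\dots,\rho_K$.

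**Lemma 6.** *Let $P\in\bigcap_k\mathcal A_k$. There are sets $A_1,\dots,A_m\subseteq X$ such that $A_i$ is a smallest set of centers covering $P$ with radius $t_i$, and*
$$|A_1|+\sum_{i<m}|A_i\triangle A_{i+1}|=O(K/\eta).$$

*Proof.* Let $N(t)$ be the least number of balls of radius $t$ covering $P$. Write $N_i=N(t_i)\le K$, and set $N_i=0$ for $i>m$. Choose any smallest cover $A_1$.

Given $A_i$, put $t=t_{i+1}$ and join two points of $A_i$ if their distance is at most $4t$. Let $v_i$ be the number of non-isolated vertices of this graph.

For an isolated vertex $a$, the set $P_a=P\cap B(a,t_i)$ is nonempty by minimality. Its distance from the rest of $P$ exceeds $4t-2t_i>2t$. A ball of radius $t$ meeting $P_a$ therefore contains no other point of $P$. In a smallest cover of radius $t$, we may replace all balls meeting $P_a$ by $B(a,t)$. Doing so for each isolated $a$ gives a smallest cover $A_{i+1}$ containing all isolated vertices. Since $|A_{i+1}|\le|A_i|$, we get $|A_i\triangle A_{i+1}|\le2v_i$.

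The non-isolated vertices have a dominating set of size at most $v_i/2$: take the smaller color class of a spanning forest. Hence $N(5t)\le N_i-v_i/2$. Put $g=\lceil\log_{1+\eta}5\rceil$. As the radii are distinct powers of $1+\eta$, we have $N(5t)\ge N_{i+g+1}$. Therefore
$$\sum_iv_i\le2\sum_i(N_i-N_{i+g+1})\le2(g+1)K=O(K/\eta).\qquad∎$$

*Proof of Theorem 5.* Take $\eta=\varepsilon/3$, so that $\rho_k\le(1+\varepsilon)r_k$. Let $\mathcal F$ be the family of sequences produced by Lemma 6 as $P$ varies.

A sequence is specified by $O(K/\eta)$ pairs, each giving a point and an index at which it enters or leaves. It is also specified by listing its at most $K$ sets of at most $K$ points. Since $K<n$,
$$\ln|\mathcal F|=O(\min\{K,1/\varepsilon\}K\ln n).$$

A sequence $A\in\mathcal F$ defines a $(1+\varepsilon)$-approximate flat solution. Take $C_k=A_i$ when $\rho_k=t_i$, which has at most $k$ points, and discard
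$$S_A=\{u:d(u,A_i)>t_i\text{ for some }i\}.$$

Harris's inequality [11] states that decreasing events in a product of totally ordered probability spaces are positively correlated. With (1), it gives
$$\beta^K\le\Pr\Big[\Pi_1\in\bigcap_k\mathcal A_k\Big]\le\sum_{A\in\mathcal F}\Pr[\Pi_1\cap S_A=\emptyset]=\sum_{A\in\mathcal F}e^{-h\mu(S_A)}.$$
Some $A$ thus has loss at most $\ln|\mathcal F|+K\gamma$. Finally, $\gamma\le\ln(12n)$. ∎

## 5. HIERARCHICAL CLUSTERING WITH FEW OUTLIERS

We now match Theorem 1, including its leading constant.

**Theorem 7.** *For every fixed $\varepsilon>0$, every $n$-point metric space has an $(8+\varepsilon)$-approximate hierarchical solution with loss $K+O_\varepsilon(\sqrt K)$. A $(16+\varepsilon)$-approximate one with loss $K+O_\varepsilon(\sqrt K)$ can be found with probability at least $3/4$, in expected time polynomial in $n$ and $h$.*

The idea is to cluster a trial sample of expected size $h/2$ and discard the points far from it. Halving the sample size makes all levels feasible at once after a polylogarithmic number of deletions. A convexity estimate shows that halving does not affect the leading term of the loss. We prove five lemmas and then give the algorithm.

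Let $f_k(P)$ be the least number of elements that must be deleted from $P$ to obtain a member of $\mathcal A_k$.

**Lemma 8.** *For $0<s<1$, we have $\mathbb E\,s^{-f_k(\Pi_s)}\le1/\beta$. Consequently,*
$$\mathbb Ef_k(\Pi_s)\le\frac\gamma{1-s},\qquad\Pr[f_k(\Pi_{1/2})>z]\le\frac{2^{-z}}\beta.$$

*Proof.* We use the four functions theorem [1]: if nonnegative functions on a finite distributive lattice satisfy $g_1(P)g_2(Q)\le g_3(P\vee Q)g_4(P\wedge Q)$ for all $P,Q$, then $\sum g_1\sum g_2\le\sum g_3\sum g_4$. By bounding multiplicities and passing to the limit, it applies to multisets under coordinatewise maximum and minimum.

Let $p_s$ be the law of $\Pi_s$. Then
$$p_s(P)=e^{(1-s)h}s^{|P|}p_1(P),\qquad p_1(P)p_1(Q)=p_1(P\vee Q)p_1(P\wedge Q).$$
If $Q\in\mathcal A_k$, then $P\wedge Q\in\mathcal A_k$, so $|P|-f_k(P)\ge|P\wedge Q|$. Hence
$$s^{-f_k(P)}p_s(P)\cdot\mathbf 1_{\mathcal A_k}(Q)p_1(Q)\le p_1(P\vee Q)\,p_s(P\wedge Q).$$
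The theorem and (1) give the first claim. The other two follow from Jensen's inequality with $\ln(1/s)\ge1-s$, and from Markov's inequality. ∎

Put $R=2\rho_K$, $b(u)=h\mu(B(u,R))$ and
$$M=\big(\sqrt{K+\gamma}+\sqrt\gamma\big)^2=K+O_\eta(\sqrt K).$$

**Lemma 9.** *We have*
$$\mathbb E\big[h\mu\{u:d(u,\Pi_{1/2})>R\}\big]\le\frac hn\sum_{u\in X}\frac{1-e^{-b(u)}}{b(u)}\le M.$$

*Proof.* The expectation equals $\frac hn\sum_ue^{-b(u)/2}$. By convexity, $e^{-b/2}\le\int_0^1e^{-tb}\,dt=(1-e^{-b})/b$, which proves the first inequality.

For the second, order the elements of $\Pi_s$ uniformly at random. Call an element a *record* if no earlier element is within distance $R$. Records are pairwise more than $2\rho_K$ apart, so there are at most $K+f_K(\Pi_s)$ of them.

There is a record at $u$ exactly when $B(u,R)$ receives an element and the first such element is at $u$. This has probability
$$\frac hn\cdot\frac{1-e^{-sb(u)}}{b(u)}\ge s\cdot\frac hn\cdot\frac{1-e^{-b(u)}}{b(u)}.$$
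By Lemma 8, the middle expression in the statement is therefore at most
$$\frac1s\Big(K+\frac\gamma{1-s}\Big)=\frac{K+\gamma}s+\frac\gamma{1-s}.$$
The minimum of this quantity over $0<s<1$ is $M$. ∎

Next we show that a few deletions uncover little additional mass.

**Lemma 10.** *Let $m\ge1$ be an integer, $0<\varphi<1$, and $L=8\ln(3\cdot2^mM/\varphi)$. With probability at least $1-\varphi$, every $W$ obtained from $\Pi_{1/2}$ by at most $m$ deletions satisfies*
$$h\mu\{u:d(u,W)>2R\}\le h\mu\{u:d(u,\Pi_{1/2})>R\}+mL.$$

*Proof.* Call an element $y$ of $\Pi_{1/2}$ *bad* if $b(y)\ge L$ but $B(y,R)$ contains at most $m$ elements of $\Pi_{1/2}$. The expected number of bad elements is
$$\frac h{2n}\sum_{u:\,b(u)\ge L}\Pr[\mathrm{Poisson}(b(u)/2)\le m-1]\le\frac h{2n}\sum_{u:\,b(u)\ge L}2^me^{-b(u)/4}.$$
For $b\ge L\ge1$, we have $e^{-b/8}\le3/b\le6(1-e^{-b})/b$. By Lemma 9, the expectation is at most $3\cdot2^me^{-L/8}M=\varphi$.

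Suppose that no element is bad. Let $u$ be within $R$ of some $y\in\Pi_{1/2}$ but farther than $2R$ from $W$. Then all elements in $B(y,R)$ were deleted, including $y$. There are at most $m$ of them, so $b(y)<L$. All such points $u$ therefore lie in at most $m$ balls, each of $\mu$-measure below $L/h$. ∎

The next lemma replaces separate deletions for the levels by a single set, as in [14]. Copies of a point are treated as different elements. Put $w=\lceil\log_{1+\eta}(2/\eta)\rceil$.

**Lemma 11.** *Let $\sigma_1\ge\dots\ge\sigma_K$ be integer powers of $1+\eta$. Suppose we are given $O_k\subseteq P$ with $|O_k|\le z$ and $\mathrm{OPT}_k(P\setminus O_k)\le\sigma_k$ for every $k\le K$. In polynomial time we can find $W\subseteq P$ with $|P\setminus W|\le z(z+w)$ and $\mathrm{OPT}_k(W)\le(1+\eta)\sigma_k$ for every $k\le K$.*

*Proof.* It suffices to treat the smallest $k$ for each distinct value of $\sigma_k$. Start with $W=P$ and process these levels in increasing order.

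If every element of $W$ is within $\eta\sigma_k$ of $W\setminus O_k$, do nothing. Otherwise choose a *witness* $u\in W$ with $d(u,W\setminus O_k)>\eta\sigma_k$, and replace $W$ by $W\setminus O_k$. Either way, the required bound for level $k$ holds now and after any later deletions. Stop if $z+w$ replacements have been made.

Consider a level $k$ left unprocessed. Each of the first $z$ witnesses was chosen at a radius of at least $(1+\eta)^w\sigma_k\ge2\sigma_k/\eta$. These witnesses are thus more than $2\sigma_k$ from one another and from the final $W$.

Cover $P\setminus O_k$ by $k$ balls of radius $\sigma_k$, and suppose that $j$ of these $z$ witnesses lie outside $O_k$. They occupy $j$ different balls, none of which meets $W$. The other $z-j$ witnesses lie in $O_k\setminus W$, so $|O_k\cap W|\le j$. Moving those $j$ balls onto the elements of $O_k\cap W$ gives a cover of $W$. ∎

The last lemma adapts the construction of [7] so that nearby points can be attached without increasing its factor.

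**Lemma 12.** *Let $\emptyset\ne W\subseteq X'\subseteq X$ and $\sigma_1\ge\dots\ge\sigma_K>0$. Suppose that $\mathrm{OPT}_k(W)\le\sigma_k$ for all $k\le K$, and that every point of $X'$ is within $4\sigma_K$ of $W$. In polynomial time we can build a hierarchy on $X'$ whose level $k$ has radius at most $8\sigma_k$ for all $k\le K$.*

*Proof.* Put $t_i=4\sigma_K2^i$ and $Z_{-1}=W$. For $i\ge0$, let $Z_i$ be a maximal subset of $Z_{i-1}$ with pairwise distances greater than $t_i$. These sets eventually consist of one point.

Give each point of $Z_{i-1}\setminus Z_i$ a parent in $Z_i$ within distance $t_i$. Give each point of $X'\setminus W$ a parent in $W$ within distance $t_0$. Order $X'$ so that $W$ and all the $Z_i$ are prefixes.

For a given $k$, take the least $i\ge0$ with $t_i\ge2\sigma_k$. Then $t_i\le4\sigma_k$. A ball of radius $\sigma_k$ contains at most one point of $Z_i$, so $Z_i$ lies among the first $k$ points. Every point therefore reaches its center along a path of length at most $t_0+\sum_{j=0}^it_j=2t_i\le8\sigma_k$. ∎

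The algorithm needs a $\kappa$-approximation for covering all but $z$ elements of a multiset $P$ with $k$ centers from $X$. Exhaustive search gives $\kappa=1$. The algorithm of [5] gives $\kappa=2$ in polynomial time: run it on $X$ together with $n+1$ copies of each element of $P$, allowing $z(n+1)+n$ outliers. A set of balls meets this budget exactly when it misses at most $z$ elements of $P$.

Set
$$T=3(K+1),\qquad\varphi=\frac1{10T},\qquad z=\Big\lceil\log_2\frac K{\beta\varphi}\Big\rceil,\qquad m=z(z+w).$$
Take $L$ from Lemma 10 and put $\ell=(1+1/K)M+mL$. Since $mL=O_\eta(\ln^4(2K))$, we have $\ell=K+O_\eta(\sqrt K)$. We may assume $\ell<h$, as otherwise all of $X$ can be discarded.

Let $\zeta$ be the smallest nonzero distance divided by $n^{K+1}$. The first $K+1$ samples are distinct with probability at least $n^{-(K+1)}$, so $\zeta\le r_K$. The algorithm does not need to know the values $r_k$.

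**Algorithm 1: Finding the outliers and the hierarchy**

1. Perform $T$ independent trials of the following steps.
   - Draw $P$ from the law of $\Pi_{1/2}$.
   - For each $k\le K$, compute a $\kappa$-approximate solution on $P$ with at most $z$ outliers $O_k$. Reuse the solution for $k-1$ if its radius is smaller.
   - Let $\sigma_k$ be the maximum of this radius and $\zeta$, rounded up to a power of $1+\eta$.
   - Obtain $W$ from Lemma 11.
   - Let $S$ consist of the $\lfloor\ell n/h\rfloor$ points of $X\setminus W$ farthest from $W$, or all of them if there are fewer. Put $a=\max_{u\notin S}d(u,W)$.
2. Keep a trial with the smallest $a$. Report failure if $a=\infty$.
3. Return $S$ and the hierarchy of Lemma 12 on $X\setminus S$, using the radii $\max\{(1+\eta)\sigma_k,a/4\}$.

*Proof of Theorem 7.* The loss is at most $\ell$ by construction.

Call a trial *regular* if $f_k(P)\le z$ for all $k\le K$ and the conclusion of Lemma 10 holds. By Lemmas 8 and 10, a trial is regular with probability at least $1-2\varphi$. Call it *lucky* if $h\mu\{u:d(u,P)>R\}\le(1+1/K)M$. By Lemma 9 and Markov's inequality, this has probability at least $1/(K+1)$.

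With probability at least $1-2\varphi T-e^{-3}>3/4$, all trials are regular and at least one is lucky. Assume this event.

In a lucky trial, at most $\ell n/h$ points are farther than $2R$ from $W$, so $a\le2R$. In every trial, regularity gives $\sigma_k\le(1+\eta)\kappa\rho_k$. The selected trial therefore satisfies
$$\mathrm{OPT}_k(W)\le(1+\eta)\sigma_k\le(1+\eta)^2\kappa\rho_k\quad(k\le K),\qquad\max_{u\notin S}d(u,W)\le4\rho_K.\tag{5}$$
By Lemma 12, level $k$ has radius at most $8\kappa(1+\eta)^4r_k$. Choose $\eta$ small in terms of $\varepsilon$. Taking $\kappa=1$ proves existence, and taking $\kappa=2$ gives the algorithm. ∎

## 6. OTHER APPROXIMATION RATIOS

It remains to show that the ratio 2 in Theorem 2 and the exponent $I(x)$ in Theorem 1 are best possible.

**Theorem 13.** *For every $\varepsilon>0$, every $n$-point metric space has a $(2+\varepsilon)$-approximate flat solution with loss $O_\varepsilon(K)$.*

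**Theorem 14.** *For $0<\delta<1$, every $n$-point metric space has a hierarchical solution with $\mu(S)\le\delta$ and ratio at most*
$$\frac{8K}{\Pr[\mathrm{Bin}(h,\delta)>K]}.$$
*Consequently, for fixed $x\in(0,1)$, $K\ge3/(1-x)$ and $h\ge K^2$, the best ratio achievable on all finite metric spaces with loss at most $xK$ lies between $\Omega_x(e^{KI(x)})$ and $O_x(K^{3/2}e^{KI(x)})$.*

Both proofs use the following lemma.

**Lemma 15.** *Let $0<\delta<1$ and $t>0$. Let $\mathcal G$ be a family of subsets of $X$, closed under taking subsets, in which no member has $k+1$ points pairwise more than $t$ apart. Suppose that, viewing $Y$ as a set,*
$$\Pr[Y\in\mathcal G]>\Pr[\mathrm{Bin}(h,\delta)\le k].$$
*Then some $Z\in\mathcal G$ with $|Z|\le k$ satisfies $\mu\{u:d(u,Z)>t\}\le\delta$.*

*Proof.* Suppose not. Scan the samples, keeping each one that is farther than $t$ from all those already kept. While the kept set belongs to $\mathcal G$, it has at most $k$ points, so the next sample is kept with conditional probability greater than $\delta$.

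We can thus couple the scan with $h$ independent trials of success probability $\delta$, so that each success adds a point as long as the kept set belongs to $\mathcal G$. If $Y\in\mathcal G$, the kept set always belongs to $\mathcal G$, and there are at most $k$ successes. This contradicts the hypothesis. ∎

*Proof of Theorem 13.* Take $W$ and $S$ satisfying (5) with $\kappa=1$. If $\rho_k\ge4\rho_K$, optimal centers for $W$ cover $X\setminus S$ with radius at most $2(1+\eta)^2\rho_k$.

The other levels have only $O(1/\eta)$ distinct radii. For each such radius, take the smallest $k$ having it. Apply Lemma 15 to the sets in $\mathcal A_k$, with $t=2\rho_k$ and $\delta=2(K+\gamma)/h$. (If $\delta\ge1$, discarding all of $X$ proves the theorem.) The hypothesis holds because
$$\Pr[\mathrm{Bin}(h,\delta)\le k]\le2^Ke^{-\delta h/2}<\beta.$$
Use the resulting centers at all levels with this radius, and add the points they miss to $S$. The total loss is $O_\eta(K)$, and the ratio is at most $2(1+\eta)^4$. Choose $\eta$ small in terms of $\varepsilon$. ∎

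*Proof of Theorem 14.* Put $A=K/\Pr[\mathrm{Bin}(h,\delta)>K]$. Let $\mathcal G$ consist of the sets $Z$ with $\mathrm{OPT}_k(Z)\le Ar_k$ for all $k\le K$. Markov's inequality and a union bound give $\Pr[Y\notin\mathcal G]<K/A$.

Lemma 15, with $k=K$ and $t=2Ar_K$, gives a set $Z\in\mathcal G$ within distance $t$ of all but a $\delta$ fraction of $X$. Discard that fraction and apply Lemma 12 with $W=Z$ and $\sigma_k=Ar_k$. This proves the first claim.

Now let $\delta=xK/h$ with $h\ge K^2$. Using $1-\delta\ge e^{-\delta-\delta^2}$ for $\delta\le1/2$, and Stirling's formula,
$$\Pr[\mathrm{Bin}(h,\delta)=K+1]\ge\frac{(xK)^{K+1}}{(K+1)!}\Big(1-\frac1K\Big)^{K+1}e^{-xK-1}=\Omega_x\big(K^{-1/2}e^{-KI(x)}\big).$$
This gives the upper bound. The lower bound is Theorem 1 with $\ell=xK$, since $KI(x+3/K)\ge KI(x)-3/x$. ∎

We leave open the exact second-order term of the loss for fixed ratios above 8, and the loss of flat solutions at ratio exactly 2.
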